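# First-Come-First-Served Averaging in a Federated Cloud: The Consensus Time and a Divisibility Resonance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Async-cloud protocol of Wu et al., a coordinator repeatedly averages the models of the first $B$ of $N$ servers to report, while the others keep working. The protocol thereby generates its own communication graph, whose connectivity the existing analysis assumes. We ask how quickly this graph produces consensus. For $B$ proportional to $N$, and latencies with a density bounded above and below on $[a,1]$, we determine the consensus time up to constant factors:

$$
T\asymp \frac{B}{|r|+Bs^-+(1+Bs^+)^{-1}},\qquad r=N-qB,\quad s=1-q(1-a),
$$

where $q$ is the integer nearest to $N/B$. With moderately concentrated latencies, consensus therefore takes $\Theta(N^2)$ rounds if $N=2B$, $\Theta(N)$ rounds if $N=2B+1$, and $\Theta(1)$ rounds if $N=2.5B$. For shifted exponential latencies the consensus time is bounded in $N$, but at divisors it is exponentially large in the inverse jitter. Finally, we show that $T$ determines the worst-case disagreement among the global models of FedBCD.

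## 1 Introduction

A federated learning service often runs on many servers, each attached to its own edge devices. The FedBCD scheme of Wu et al. [1] lets every server hold a copy of the global model. In its Async-cloud protocol, the first $B$ servers to finish their work are averaged and sent back to work. Two analyses support this design. An order-statistics calculation shows that rounds become shorter. A convergence analysis assumes that the communication graphs are connected over every window of some fixed length.

The two analyses are separate, although the latencies determine the graph. Servers that are averaged together restart together, so they tend to finish together and be averaged with each other again. This raises two questions.

(i) *How many rounds does the protocol need to mix the servers?* For exponential latencies, every batch is a fresh uniform sample, and $O(N/B)$ rounds halve the disagreement. For other latencies, the batches have memory.

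(ii) *Is the choice of $B$ a smooth trade-off?* It is suggested in [1] that larger batches cost more time and give more progress per round. We will see that progress toward consensus is far from monotone in $B$.

### 1.1 Contributions

- We give matching upper and lower bounds on the consensus time for bounded latencies. One formula covers all remainders $r$, all latency spreads, and the transitions between the orders $1$, $N$ and $N^2$ (Theorem 1).
- We show that slow mixing occurs from every initial state, including a simultaneous start.
- For latencies with exponential-type tails, we prove a bound independent of $N$ and an explicit lower bound, which can be exponentially large (Theorem 2).
- We bound the disagreement of FedBCD without a connectivity assumption, and show that the bound is attained (Theorem 3).

### 1.2 Related Work

The closest system is partial reduce, by Miao et al. [2], which also groups workers as they become ready. Its authors noticed that groups can become isolated, and added a mechanism to prevent this. Their convergence bound assumes a spectral gap for the expected mixing matrix. The theory of Koloskova et al. [3] takes a multi-round consensus rate as its input. That rate is the quantity computed here.

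Averaging over *independent* random groups is well understood, from randomized gossip [4] to the block averages of Caputo, Quattropani and Sau [5]. These results cover the present protocol for exponential latencies. Dutta et al. [6] study the same timing process under the name $K$-async, and bound its time per round. We know of no earlier sharp consensus bound for this protocol with non-exponential latencies.

We borrow several methods. Measuring progress by the decrease of variance follows [7], and relating consensus to the flow across cuts follows [8]. Our timing comparisons are of max-plus type [9], and one step uses the standard two-sided reflection of a random walk. The new task is to compute the flow that the protocol generates.

## 2 Problem Statement

There are $N$ servers and a batch size $B<N$. Each server performs tasks whose durations are independent copies of a latency $\tau$ with a density. When a task ends, the server *reports* and waits.

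Round $k$ takes place at the time $t_k$ of the $(kB)$-th report. The $B$ waiting servers form the *cohort* $\mathcal V_k$. Their values are replaced by their average, and they begin new tasks. The other servers are not interrupted.

A *start* prescribes the age of each server's task at time $t_0=0$. The remaining durations are independent, with the corresponding conditional laws. Given the reports up to $t_k$, the protocol continues from another start.

Let $A_k$ be the matrix that averages the coordinates in $\mathcal V_k$ and fixes the others. Write

$$
\Phi(k,j)=A_k\cdots A_{j+1},\qquad \operatorname{dis}(z)=\sum_{i=1}^N\|z_i-\bar z\|^2 ,
$$

where $\bar z$ is the mean of the $z_i$. The *consensus time* is

$$
T=\min\Big\{n:\ \mathbb E\operatorname{dis}(\Phi(n,0)z)\le\tfrac12\operatorname{dis}(z)\ \text{ for every start and every } z\in\mathbb R^N\Big\}.
$$

FedBCD adds a gradient step to the averaging. If $w_k$ is the average formed in round $k$, then each $i\in\mathcal V_k$ sets

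$$
z_i\leftarrow w_k-\eta_z\sum_{d\in\mathcal Q_i}\gamma_d(w_k-x_d). \tag{1}
$$

Here $\mathcal Q_i$ is its set of devices, the $x_d$ are their personalized models, and the $\gamma_d>0$ are penalty parameters.

**Remark 1.** From a simultaneous start, symmetry makes each $\mathcal V_k$ a uniform $B$-subset, whatever the latency law. The matrices $\mathbb EA_k$ therefore cannot detect any of the effects below.

## 3 Cohorts and Their Exchanges

Suppose that latencies lie in $[a,1]$. Let $q$ be the integer nearest to $N/B$, with ties rounded up. With $x^\pm=\max\{\pm x,0\}$, define

$$
r=N-qB,\qquad s=1-q(1-a),\qquad R=|r|+Bs^-+\frac1{1+Bs^+}. \tag{2}
$$

We first explain $R$ informally. A server tends to return $q$ rounds after its release. The rounds thus split into $q$ residue classes, which communicate only through servers that return early or late. The three terms of $R$ count such servers per round.

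- *Remainder.* If $r\ne0$, at least $|r|$ servers are out of step.
- *Overlap.* Each cohort returns during a window of length $1-a$. If $s<0$, then $q$ such windows cannot fit disjointly into one cycle. Their overlap contains about $Bs^-$ servers.
- *Collisions.* If $r=0$ and $s>0$, the windows fit with slack $s$. Each cohort is paced by its slowest member, whose latency fluctuates by about $1/B$. The gaps between windows perform random walks, and are nearly closed for a fraction of about $1/(1+Bs)$ of the time.

Mixing should require about $B$ exchanges, and hence $B/R$ rounds.

## 4 Theoretical Consensus Analysis

Fix $\kappa\ge2$, and suppose throughout that $3/2\le N/B\le\kappa$. In particular, $q\ge2$ and $|r|\le B/2$. The symbols $c,C,B_0$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

**Assumption 1 (bounded latencies).** The density of $\tau$ lies in $[1/\kappa,\kappa]$ on $[a,1]$ and vanishes elsewhere, where $a\ge1/\kappa$.

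**Assumption 2 (exponential-type tails).** The hazard rate of $\tau$ is at most $\kappa$ everywhere and at least $1/\kappa$ on $[\kappa,\infty)$.

The two assumptions are alternatives. In the first, the endpoint $1$ only fixes the unit of time, and the density may depend on $N$. The second covers the shifted exponential model of stragglers.

**Theorem 1.** Suppose that Assumption 1 holds and $B\ge B_0$.

(i) The consensus time satisfies
$$cB/R\le T\le CB/R.$$

(ii) For every start and every $n\ge1$,
$$
\liminf_{m\to\infty}\frac1m\sum_{k=1}^m\mathbb E\,\frac{\operatorname{dis}(\Phi(k+n,k)\mathbf 1_{\mathcal V_k})}{\operatorname{dis}(\mathbf 1_{\mathcal V_k})}\ \ge\ 1-\frac{CnR}{B}.
$$

The proof is in Appendix A. Part (ii) says that, at a typical round, a difference between the current cohort and the other servers survives for order $B/R$ rounds. By Fact 1(i) below, the same orders hold in wall-clock time.

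**Theorem 2.** Suppose that Assumption 2 holds.

(i) If $B\ge B_0$, then $T\le C$.

(ii) Fix the latency law, and let $B\to\infty$ with $N/B\to\nu$. Let $h$ be the unique solution of $\mathbb E\lceil\tau/h\rceil=\nu$. For any integer $q\ge2$, put $\vartheta=\mathbb P(\lceil\tau/h\rceil\ne q)$. Then
$$\liminf T\ge\frac{1-\vartheta}{4\vartheta}.$$

For FedBCD, suppose that the device models stay in a convex set $\mathcal X$ of diameter $D_{\mathcal X}$, and that all models begin at one point of $\mathcal X$. Suppose also that the latencies are independent of the algorithm's other randomness, and that
$$\alpha=\eta_z\max_i\sum_{d\in\mathcal Q_i}\gamma_d\in(0,1].$$
Let $z^{(k)}$ collect the server models after round $k$, and put $\mathcal E_k=(\mathbb E\operatorname{dis}(z^{(k)})/N)^{1/2}$.

**Theorem 3.** For every latency law and every start,
$$\sup_k\mathcal E_k\le D_{\mathcal X}\min\{1,4\alpha T\}.$$
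Under Assumption 1 with $B\ge B_0$, for every $\alpha\in(0,1]$ there are a start and a scalar instance with linear costs such that
$$\sup_k\mathcal E_k\ge cD_{\mathcal X}\min\{1,\alpha T\}.$$

Theorems 2 and 3 are proved in Appendices B and C.

**Remark 2.** The per-server bound in [1, Lemma 3] is of order $\alpha D_{\mathcal X}N^3B$ times the assumed connectivity window. Such a window need not exist. Take $r=0$ and $s>0$, and start $q$ groups of size $B$ at ages $0,1/q,\dots,(q-1)/q$. If the largest latency of each cohort is close enough to $1$, the groups stay separate for any prescribed number of rounds.

## 5 Examples

**Bounded jitter.** Let $\tau$ be uniform on $[a,1]$, with $a$ fixed. Theorem 1 gives the following orders of $T$.

| | $a<1/2$ | $a=1/2$ | $a>1/2$ |
|---|---|---|---|
| $N=2B$ | $1$ | $N$ | $N^2$ |
| $N=2B\pm1$ | $1$ | $N$ | $N$ |
| $N=2B+\lfloor\sqrt B\rfloor$ | $1$ | $\sqrt N$ | $\sqrt N$ |
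| $N=2.5B$ | $1$ | $1$ | $1$ |

**Shifted exponential latencies.** Let $\tau=1+\sigma\,\mathrm{Exp}(1)$, $N=qB$ and $J=\lceil\tau/h\rceil$. The equation $\mathbb EJ=q$ forces $h>1/(q-1)$, and also gives $\mathbb E|J-q|=2\mathbb E(J-q)^+$. Hence

$$
\vartheta\le2\sum_{j\ge q}e^{-(jh-1)/\sigma}\le\frac{2}{e^{1/((q-1)\sigma)}-1},
\qquad\text{so}\qquad
\liminf T\ge\frac{e^{1/((q-1)\sigma)}-3}{8}.
$$

For $B=N/2$ and $\sigma=0.1$, a sufficiently large cloud has $T>2700$. Without the shift, each round multiplies the expected disagreement by $(N-B)/(N-1)$ [5, Proposition 2.1], so $T=2$.

## 6 Conclusion

The consensus time of first-come-first-served averaging depends on the arithmetic of $N$ and $B$. Under Assumption 1, keeping $N/B$ a fixed distance from the integers guarantees a constant consensus time, with no change to the coordinator. A divisor can cost a factor of order $N^2$. Our results concern identically distributed latencies and bounded $N/B$. Unequal server speeds and small batches remain open.

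# Appendix

## A Proof of Theorem 1

### A.1 Some Preliminary Facts

Set $H=\lfloor\kappa(\kappa+1)\rfloor+1$, $c_0=1/(10H\kappa)$ and $\delta=c_0/(2\kappa)$. Note that $c_0<1/\kappa\le1-a$ and $1/(B+1)\le R\le CB$.

Call a cohort *regular* if, for every interval $I$, the number of its $B$ new latencies in $I$ is within $\delta B$ of $B\,\mathbb P(\tau\in I)$. The Dvoretzky–Kiefer–Wolfowitz inequality [10] states that the empirical distribution function of $B$ independent samples has uniform error above $\epsilon$ with probability at most $2e^{-2B\epsilon^2}$. A cohort is therefore irregular with probability at most $2e^{-\delta^2B/2}$.

**Convention.** In Appendix A, we draw each cohort's latencies conditionally on being regular. These latency vectors are still i.i.d. Over $CB^2$ rounds, the law of the process changes in total variation by at most

$$CB^2e^{-cB}. \tag{3}$$

We also fix the initial remaining durations to be arbitrary distinct numbers in $(0,1]$. Let $\mathcal G_k$ be generated by the latencies of cohorts $1,\dots,k$. Given $\mathcal G_k$, the process after $t_k$ is again of this type.

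Let $M_{k,j}$ count the members of $\mathcal V_k$ whose next round is $j$.

**Fact 1.**

(i) For $k\ge0$, we have $t_{k+1}\le t_k+1<t_{k+H}$.

(ii) For $k>H$, each of $t_k-t_{k-1}$, $\ t_k+1-t_{k+q-1}$ and $t_{k+q}-t_k-a$ exceeds $c_0$.

(iii) If $k\ge1$ and $(t_{j-1},t_j]\cap[t_k+a,t_k+1]$ has length at least $c_0$, then $M_{k,j}\ge\delta B$. In particular, $M_{k,k+q}\ge\delta B$ for $k>H$.

*Proof.* (i) Every server reports in $(t_k,t_k+1]$, and does so at most $1+1/a$ times. This interval thus contains at least $B$ and fewer than $HB$ reports.

(ii) After time $1$, an interval of length at most $c_0$ receives reports from at most $2H$ cohorts. By regularity it contains at most $2H(\kappa c_0+\delta)B<B/2$ reports.

There are $B$ reports in $(t_{k-1},t_k]$. By time $t_k+1$ there have been at least $N+kB\ge(k+q-1)B+B/2$ reports. Before time $t_k+a$ there have been at most $N+(k-1)B\le(k+q)B-B/2$. So each of the three intervals in question contains at least $B/2$ reports.

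(iii) Regularity gives $M_{k,j}\ge(c_0/\kappa-\delta)B=\delta B$. The last claim follows from (ii). ∎

For $k\ge0$, define two counts.

- $L_k$ counts the *late* tasks, begun by time $t_k$ and ending after $t_{k+q}$.
- $E_k$ counts the *early* tasks, begun after $t_k$ and ending by $t_{k+q}$.

Counting reports gives $(k+q)B=N+kB-L_k+E_k$. Thus

$$L_k-E_k=r,\qquad |r|\le X_k:=L_k+E_k\le CB. \tag{4}$$

The corresponding time variables are

$$
D_k=t_k+1-t_{k+q},\qquad G_k=t_{k+q}-t_{k+1}-a,\qquad y_k=D_k+G_k=1-a-(t_{k+1}-t_k).
$$

If $L_k\ge1$ then $D_k>0$, and if $E_k\ge1$ then $G_k\ge0$. In particular, $r<0$ implies $G_k\ge0$. Also, $r\ge0$ implies $D_k\ge0$, because at least $N+kB$ reports occur by time $t_k+1$. Finally,

$$y_{k+q}=y_k+D_{k+1}-D_k=G_k+D_{k+1},\qquad |y_k|\le1. \tag{5}$$

Let $1-\xi_k$ be the largest latency of cohort $k$. Let $\Gamma_k$ be the least number $\Gamma\ge1$ with the following property: for every $x\in[0,1-a]$, the numbers of latencies of cohort $k$ in $(1-x,1]$ and in $[a,a+x]$ both lie in
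$$[\,Bx/(2\kappa)-\Gamma,\ 2\kappa Bx+\Gamma\,].$$

**Fact 2.** We have $\mathbb E\Gamma_k^2\le C$ and $B\xi_k\le2\kappa\Gamma_k$. For each fixed $K\ge1$ and all sufficiently large $B$,
$$\mathbb P\big(K<B(\xi_{k+1}-\xi_k)\le K+2\big)\ge c_K>0 .$$

*Proof.* It suffices to prove the bounds before conditioning on regularity. Let $U(u)$ count the points in $[0,u]$ among $B$ independent uniform variables. Exponential Markov inequalities give

$$
\mathbb P\big(U(j/B)\ge2(j-1)+x\big)\le e^{2-x-(3-e)j},\qquad
\mathbb P\big(U(j/B)\le\tfrac{j+1}2-x\big)\le e^{1/2-x-(1/2-1/e)j}.
$$

Sum over $j$ and use monotonicity of $U$. This shows that $\sup_u(U(u)-2Bu)$ and $\sup_u(Bu/2-U(u))$ have uniformly exponential tails. By the probability integral transform, so does $\Gamma_k$. Taking $x=\xi_k$ in the definition of $\Gamma_k$ gives the second claim.

The events $\{B\xi_k\le1\}$ and $\{K+1<B\xi_{k+1}\le K+2\}$ are independent. Their probabilities are at least $1-e^{-1/\kappa}$ and $(1-\kappa(K+1)/B)^B(1-e^{-1/\kappa})$, respectively. ∎

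**Fact 3.** For $k>H$,

$$L_k\le CM_{k,k+q+1},\qquad E_k\le CM_{k+1,k+q}, \tag{6}$$

$$
\begin{aligned}
L_k&\le C(BD_k^++\Gamma_k), & BD_k^+&\le C(L_k+\Gamma_k),\\
E_k&\le C(BG_k^++\Gamma_{k+1}), & BG_k^+&\le C(E_k+\Gamma_{k+1}).
\end{aligned} \tag{7}
$$

Consequently,

$$By_k^+\le C(X_k+\Gamma_k+\Gamma_{k+1}). \tag{8}$$

*Proof.* Suppose that $D_k\le c_0$. By Fact 1(ii), tasks begun before $t_k$ end before $t_{k+q}$, and those of cohort $k$ end before $t_{k+q+1}$. Hence $L_k=M_{k,k+q+1}$. If instead $D_k>c_0$, then Fact 1(ii) and (iii) give $M_{k,k+q+1}\ge\delta B\ge cL_k$.

Similarly, suppose that $G_k\le c_0$. Cohorts after $k+1$ cannot report by $t_{k+q}$, and cohort $k+1$ cannot report by $t_{k+q-1}$. Hence $E_k=M_{k+1,k+q}$. If instead $G_k>c_0$, then $M_{k+1,k+q}\ge\delta B$. This proves (6).

The number of latencies of cohort $k$ above $1-D_k$ lies between $M_{k,k+q+1}$ and $L_k$. The number of latencies of cohort $k+1$ that are at most $a+G_k$ lies between $M_{k+1,k+q}$ and $E_k$. Since $D_k,G_k\le1-a$ by Fact 1(ii), we obtain (7). ∎

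When $r=0$, the number of exchanges per round can be much smaller than $1$. The additive errors in (7) are then too large, and the next fact removes them.

**Fact 4.** Suppose that $r=0$ and $Bs^-\le K_0$ for a constant $K_0$. Put $P_k=D_k-\xi_k$. For $k>H$, with constants that may also depend on $K_0$:

(i) $P_k\ge0$. If $P_k>0$, then $X_k\ge1$, $G_k\ge0$ and $D_k\le y_k$.

(ii) $B\,\mathbb EP_k\le C\,\mathbb EX_k$.

(iii) If $s\ge0$, then $\mathbb EX_k\le CB(\mathbb EP_k+\mathbb EP_{k+q})$.

*Proof.* (i) The last report of cohort $k$ occurs at time $t_{k+q}+P_k$. Regularity gives $\xi_k\le c_0$, so all tasks begun earlier have ended by then. There have thus been at least $(k+q)B$ reports, and $P_k\ge0$. If $P_k>0$, then $E_k=L_k\ge1$, which gives the other claims.

(ii) We first establish an independence property. The variable $\min\{t_{k+1}-t_k,a\}$ is $\mathcal G_{k-1}$-measurable, since cohort $k$ cannot report before $t_k+a$. Moreover,
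$$1-2a=(2-q-2s)/q\le s^-.$$
So $y_k>s^-$ implies $t_{k+1}-t_k<a$. It follows that for $K\ge\max\{K_0,1\}$, the variable
$$Y_k=By_k\,\mathbf 1\{By_k>K\}$$
is $\mathcal G_{k-1}$-measurable, and hence independent of the latencies of cohorts $k$ and $k+1$. If $s\ge0$, the same is true of the event $\{y_k>0\}$.

Next, $X_k=2L_k=2E_k$ vanishes unless $y_k>0$. By (7) and Fact 2,

$$X_k\le C(BP_k+\Gamma_k)\,\mathbf 1\{y_k>0\}. \tag{9}$$

Multiply (8) by $\mathbf 1\{Y_k>0\}$ and take expectations, once directly and once after substituting (9). Independence gives
$$
\mathbb EY_k\le C\min\{\mathbb EX_k,B\,\mathbb EP_k\}+C\,\mathbb P(Y_k>0),
$$
where $C$ does not depend on $K$. Since $\mathbb P(Y_k>0)\le\mathbb EY_k/K$, a sufficiently large constant $K$ yields

$$\mathbb EY_k\le C\min\{\mathbb EX_k,B\,\mathbb EP_k\}. \tag{10}$$

By (i), $BP_k\le KX_k+Y_k$. This proves (ii).

(iii) If $y_k>0$, then $D_k\le\xi_k+y_k$ by (i), so (5) gives $y_{k+q}\ge\xi_{k+1}-\xi_k$. Independence, Fact 2 and (10) now give
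$$c\,\mathbb P(y_k>0)\le\mathbb P(Y_{k+q}>0)\le CB\,\mathbb EP_{k+q}.$$
Take expectations in (9), using independence once more. ∎

### A.2 Progress of the Averaging Steps

Let $z^{(j)}=\Phi(j,0)z$, and let $w_j$ be the average formed in round $j$. For any latency law,

$$
\Delta_j:=\operatorname{dis}(z^{(j-1)})-\operatorname{dis}(z^{(j)})=\sum_{i\in\mathcal V_j}(z_i^{(j-1)}-w_j)^2. \tag{11}
$$

Assign each initial task to a fictitious round with nonpositive index, equal to $0$ unless stated otherwise. Let $S_j$ count the members of $\mathcal V_j$ whose previous round is not $j-q$. By the definitions,

$$S_{k+q}\le L_{k-1}+E_k\qquad(k\ge1). \tag{12}$$

**Lemma 1.** Consider any latency law, and fix a residue class modulo $q$. Let $\chi^{(j)}$ be the indicator vector of the servers whose latest round, as of round $j$, lies in that class. For $b\in\{0,1\}^N$,

$$
\operatorname{dis}(b)-\operatorname{dis}(\Phi(k+n,k)b)\le\|b-\chi^{(k)}\|_1+\sum_{j=k+1}^{k+n}S_j. \tag{13}
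$$

*Proof.* We have $A_j\chi^{(j)}=\chi^{(j)}$ and $\|\chi^{(j)}-\chi^{(j-1)}\|_1\le S_j$. Each $A_j$ is nonexpansive in $\ell_1$. Thus, for $u=\Phi(k+n,k)b$, the distance $\|u-\chi^{(k+n)}\|_1$ is at most the right side of (13).

The left side equals $\sum_iu_i(1-u_i)$, because $\sum u_i=\sum b_i=\sum b_i^2$. This is at most the $\ell_1$ distance from $u$ to any vector in $\{0,1\}^N$. ∎

**Lemma 2.** Suppose that $n\ge2H$, that $\sum_{k=0}^nX_k\le C_1B$, and that for every residue $\rho$ modulo $q$,
$$\sum_{H<k\le n-q-1,\ k\equiv\rho}X_k\ge B/2.$$
Then $\operatorname{dis}(z^{(n)})\le(1-c)\operatorname{dis}(z)$, where $c$ may also depend on $C_1$.

*Proof.* Put $\Delta=\sum_{j\le n}\Delta_j$. The deviations from the average in round $k+q$ sum to zero. For $k>H$, Fact 1(iii) and Cauchy–Schwarz therefore give
$$\delta B\,|w_{k+q}-w_k|\le\sqrt{S_{k+q}\Delta_{k+q}}.$$
Sum over $k$, and use (12) and Cauchy–Schwarz again. Within each residue class, the values $w_k$ with $H<k\le n$ then differ by at most $C\sqrt{\Delta/B}$.

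For each $\rho$, (11) also gives

$$
\sum_{H<k\le n-q-1,\ k\equiv\rho}\Big[M_{k,k+q+1}(w_k-w_{k+q+1})^2+M_{k+1,k+q}(w_{k+1}-w_{k+q})^2\Big]\le\Delta .
$$

By (6), the weights sum to at least $cB$. So some value in class $\rho$ is within $C\sqrt{\Delta/B}$ of some value in class $\rho+1$. Hence all $w_k$ with $H<k\le n$ lie in one interval of length $C\sqrt{\Delta/B}$.

By Fact 1(i), every server takes part in one of the rounds $H+1,\dots,2H$. Every entry of $z^{(n)}$ thus lies in this interval, and
$$\operatorname{dis}(z^{(n)})\le C\Delta=C\big(\operatorname{dis}(z)-\operatorname{dis}(z^{(n)})\big).$$
Rearranging proves the lemma. ∎

### A.3 Proof of Theorem 1

We use two estimates, proved in Sections A.4 and A.5. Both hold for every $n$, uniformly in the initial durations.

**Lemma 3.** $\ \mathbb E\sum_{k=0}^nX_k\le C(B+nR)$.

**Lemma 4.** For every residue $\rho$, $\ \mathbb E\sum_{H<k\le n,\ k\equiv\rho}X_k\ge cnR-CB$.

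*Upper bound.* Choose $n_0$ with $H<n_0\le CB/R$ such that each expectation in Lemma 4, with $n=n_0$, is at least $B$. The variable $X_k$ is $\mathcal G_{k+q}$-measurable. By (4), and by Lemma 3 restarted at round $k+q$,

$$
\mathbb E\Big(\sum_{k\le n_0}X_k\Big)^2\le2\sum_{k\le n_0}\mathbb E\Big[X_k\Big(CB+\mathbb E\Big[\sum_{j=k+q}^{n_0}X_j\,\Big|\,\mathcal G_{k+q}\Big]\Big)\Big]\le CB^2 .
$$

By the Paley–Zygmund inequality, the sum in Lemma 4 for any one prescribed class is at least $B/2$ with probability at least $c$.

Apply this to $q$ consecutive blocks of $n_0+q$ rounds, one block for each class, conditioning on the past each time. Put $n=q(n_0+q)+1$. With probability at least $c^q$, all the lower bounds required by Lemma 2 hold. By Lemma 3 and Markov's inequality, its upper bound fails with probability at most $c^q/2$ if $C_1$ is large enough. Since disagreement never increases,
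$$\mathbb E\operatorname{dis}(z^{(n)})\le(1-c)\operatorname{dis}(z).$$

A constant number of repetitions reduces the factor to $1/4$. This takes $CB/R\le CB^2$ rounds, so by (3), removing the conditioning on regularity costs at most another $1/4$. Thus $T\le CB/R$.

*Lower bound and part (ii).* Let $\Lambda(k,n)$ be the right side of (13) for $b=\mathbf 1_{\mathcal V_k}$ and the class of $k$. For $k>q$, we have $\|b-\chi^{(k)}\|_1\le L_{k-q}$. Together with (12), this gives
$$\Lambda(k,n)\le2\sum_{j=k-q}^{k-q+n}X_j.$$
Let $m=\lceil B/R\rceil$ and $1\le n\le m$. Lemma 3 yields

$$\frac1m\sum_{k=q+1}^{q+m}\mathbb E\Lambda(k,n)\le CnR. \tag{14}$$

Since $\Lambda(k,n)\le CnB$ and $R\ge1/(B+1)$, (3) shows that (14) also holds for the unconditioned process.

Now $\operatorname{dis}(\mathbf 1_{\mathcal V_k})=B(N-B)/N\ge B/3$. Apply Lemma 1 and (14), restarted at rounds $0,m,2m,\dots$, to obtain (ii) for $n\le m$. For $n>m$, part (ii) is trivial once $C\ge1$.

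Finally, take $n=T$. Conditioning on the reports up to $t_k$ shows that every expectation in (ii) is at most $1/2$. Hence $T\ge cB/R$. ∎

### A.4 Proof of Lemma 3

Here and in Section A.5, unmarked sums run over $H<k\le n$. The terms with $k\le H$ contribute at most $CB$.

Let $v_k$ be a sequence with $|v_{k+1}-v_k|\le C$, and let $e_k\ge0$. Then

$$
v_{k+q}\le\max\{v_k,v_{k+1}\}+e_k\ \text{ for all }k>H
\quad\Longrightarrow\quad
\sum(v_{k+q}-v_k)\le C+q\sum e_k. \tag{15}
$$

Indeed, $\max\{v_k,\dots,v_{k+q-1}\}$ increases by at most $e_k$ at step $k$.

Put $\epsilon_k=C(|r|+\Gamma_k+\Gamma_{k+1})/B$, with $C$ as in (7).

*Step 1: $r\ge0$.* If $G_k<0$, then $E_k=0$ and $L_k=r$, so $D_k\le\epsilon_k$. For $v_k=k/q-t_k$, we have
$$v_{k+q}=v_k+D_k=v_{k+1}-s/q-G_k.$$
Thus (15) applies with $e_k=\epsilon_k+s^-$, and bounds $\sum D_k$. Since $D_k\ge0$ and $X_k\le2L_k$, (7) gives

$$\mathbb E\sum X_k\le C\big(B+n(|r|+Bs^-+1)\big). \tag{16}$$

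*Step 2: $r<0$.* If $D_k<0$, then $L_k=0$ and $E_k=|r|$, so $G_k\le\epsilon_k$. For $v_k=t_k-ka/(q-1)$, we have
$$v_{k+q}=v_{k+1}+G_k=v_k-s/(q-1)-D_k.$$
Again (15) applies with $e_k=\epsilon_k+s^-$.

To bound $\sum G_k=\sum(v_{k+q}-v_{k+1})$, note that this sum telescopes to the difference of two blocks of $q-1$ consecutive terms. The running-maximum argument for (15) therefore bounds it by $C+q\sum e_k$ as well. Since $G_k\ge0$ and $X_k\le2E_k$, we again obtain (16).

Inequality (16) proves the lemma unless $r=0$ and $Bs>1$.

*Step 3: $r=0$ and $Bs>1$.* Let $\mu=\mathbb E\xi_k$ and $v_k=k(1-\mu)/q-t_k$. Then

$$v_{k+q}=v_k+\xi_k-\mu+P_k. \tag{17}$$

If $P_k>0$, then $G_k\ge0$, and so $v_{k+q}\le v_{k+1}-s/q$. In all cases,
$$v_{k+q}\le\max\{v_k+\xi_k-\mu,\ v_{k+1}-s/q\}.$$

Set $Z_k=0$ for $H<k\le H+q$. Recursively, let $Z_{k+q}$ be the projection of $Z_k+\xi_k-\mu$ onto $[-s/(2q),s/(2q)]$, and let $e_k$ be the distance moved by this projection. Then
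$$(Z_k+\xi_k-\mu)^2\ge Z_{k+q}^2+(s/q)e_k.$$
The variable $\xi_k$ is independent of $Z_k$ and has variance at most $C/B^2$. Taking expectations and summing gives
$$\mathbb E\sum e_k\le\frac{Cn}{sB^2}.$$

The sequence $v_k-Z_k$ satisfies the hypothesis of (15) with these $e_k$. By (17), it follows that
$$\mathbb E\sum P_k=\mathbb E\sum(v_{k+q}-v_k)\le C+\frac{Cn}{sB^2}.$$
Fact 4(iii) now gives $\mathbb E\sum X_k\le C(B+n/(Bs))\le C(B+nR)$. ∎

### A.5 Proof of Lemma 4

Write $x_\rho$ for the expectation in the lemma.

*Step 1: the remainder.* By (4), $x_\rho\ge n|r|/q-CB$.

*Step 2: the overlap.* We have
$$(q-1)D_k+qG_k=-s+(t_{k+q}-t_k)-q(t_{k+1}-t_k).$$
On summation over $k$, the time differences cancel up to a bounded term. Hence $\sum(D_k^++G_k^+)\ge cns^--C$, and (7) gives

$$x_0+\dots+x_{q-1}\ge cnBs^--C(B+n). \tag{18}$$

We claim that $x_{\rho+1}\le C(x_\rho+B+n)$.

If $r\ge0$, sum $D_{k+1}-D_k=y_{k+q}-y_k$ over $k\equiv\rho$. The sums of $D_k$ over adjacent classes then differ by at most $C$. The claim follows from $D_k\ge0$, $L_k\le X_k\le2L_k$ and (7).

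If $r<0$, then $G_k\ge0$, and (5) gives $D_{k+1}\le y_{k+q}$. By (4), (7) and (8),
$$X_{k+1}=2L_{k+1}+|r|\le C(X_{k+q}+\Gamma_{k+1}+\Gamma_{k+q}+\Gamma_{k+q+1}),$$
and the claim follows again.

Iterating the claim and using (18), we get $x_\rho\ge cnBs^--C(B+n)$ for every $\rho$. So there is a constant $K_0\ge1$ such that $Bs^->K_0$ implies $x_\rho\ge cnBs^--CB$. Together with Step 1, this proves the lemma unless $r=0$ and $Bs^-\le K_0$.

*Step 3: collisions.* Let $r=0$ and $Bs^-\le K_0$, so that $R\le C/(1+Bs^+)$. We may assume $n\ge B$, since otherwise the bound is trivial. Define
$$o_k=y_k+\xi_{k+1}-\xi_k,\qquad \zeta_k=\xi_{k+q+1}-\xi_{k+q}.$$
Then $|o_k|\le2$, and (5) gives

$$o_{k+q}=o_k+\zeta_k+P_{k+1}-P_k. \tag{19}$$

The variable $o_k$ is $\mathcal G_{k+1}$-measurable. Since $q\ge2$, the symmetric variable $\zeta_k$ is independent of it.

We first show that $o_k$ is often small. The identity $y_k+\dots+y_{k+q-1}=D_k-s$ and the bound $D_k\ge0$ give $\sum y_k\ge-ns^+-C$. Lemma 3 and (8) give $\mathbb E\sum y_k^+\le Cn/B$. Using $|y|=2y^+-y$ and Fact 2, we obtain
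$$\mathbb E\sum|o_k|\le Cn(s^++1/B).$$
Set $\sigma=C'(s^++1/B)$ with a sufficiently large constant $C'\ge3$. By Markov's inequality,

$$\sum\mathbb P(|o_k|\le\sigma)\ge n/2. \tag{20}$$

The function $\psi(x)=\sqrt{x^2+\sigma^2}$ is convex and $1$-Lipschitz, and $\psi''\ge1/(12\sigma)$ on $[-2\sigma,2\sigma]$. By Fact 2, $\mathbb P(1/B<|\zeta_k|\le3/B)\ge c$. Symmetry of $\zeta_k$ therefore gives, for every $x$,
$$\mathbb E\psi(x+\zeta_k)-\psi(x)\ge\frac{c}{\sigma B^2}\,\mathbf 1\{|x|\le\sigma\}.$$
By (19), $\psi(o_{k+q})\ge\psi(o_k+\zeta_k)-P_k-P_{k+1}$. Take expectations, sum over $k$, and use (20):
$$\mathbb E\sum P_k\ge\frac{cn}{\sigma B^2}-C\ge\frac{cnR}{B}-C.$$

Finally, take expectations in (19) and sum over one class. This shows that the expected sums of $P_k$ over different classes differ by at most $C$. Each is therefore at least $cnR/B-C$, and Fact 4(ii) completes the proof. ∎

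## B Proof of Theorem 2

We no longer condition on regularity.

*(i)* Put $g=1/(2\kappa^2)$, $m=\lceil\kappa/g\rceil+1$ and $n=3m$. A task of any age ends within time $g$ with probability at most $\kappa g\le B/(2N)$. It ends within time $3\kappa$ with probability at least $1-e^{-2}>3/4$, while $B/N\le2/3$. By Hoeffding's inequality, the first $n$ rounds all have durations in $[g,3\kappa]$ with probability $1-o(1)$ as $B\to\infty$, uniformly in the start.

The density of $\tau$ is at least $e^{-\kappa x}/\kappa$ at each $x\ge\kappa$. By [10], there is thus an event $\Omega$ of probability $1-o(1)$ on which the duration bounds hold and
$$M_{k,k+m}\ge cB,\qquad M_{k,k+m+1}\ge cB\qquad(1\le k\le n-m-1).$$
These pairs of rounds form a connected graph on $\{1,\dots,n\}$. With $\Delta=\sum_{j\le n}\Delta_j$, (11) gives $|w_k-w_1|\le C\sqrt{\Delta/B}$ for all $k\le n$ on $\Omega$.

Let $\mathcal U$ be the set of servers that report by time $3\kappa$. On $\Omega$, each of them takes part in one of the first $n$ rounds. So (11) gives $\sum_{i\in\mathcal U}(z_i-w_1)^2\le C\Delta$, and hence
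$$\sum_{i,j\in\mathcal U}(z_i-z_j)^2\le CN\Delta .$$
For each pair, $\mathbb P(\Omega\cap\{i,j\in\mathcal U\})\ge1/4$ when $B\ge B_0$. Since $\sum_{i,j}(z_i-z_j)^2=2N\operatorname{dis}(z)$, we get $\mathbb E\Delta\ge c\operatorname{dis}(z)$. Repetition proves (i).

*(ii)* Write $\bar F(x)=\mathbb P(\tau>x)$. The function $\mathbb E\lceil\tau/h\rceil=\sum_{j\ge0}\bar F(jh)$ decreases continuously and strictly from $\infty$ to $1$, so $h$ is well defined.

Start $N_j$ servers at age $jh$, where $\sum_jN_j=N$ and $N_j/B\to\bar F(jh)$ in $\ell_1$. Assign them to the fictitious round $-j$.

We show by induction that $t_k\to kh$ in probability. The time $t_k$ is that of the $(kB)$-th report among the initial tasks and cohorts $1,\dots,k-1$. By the induction hypothesis and the law of large numbers, the number of these reports up to time $x$, divided by $B$, converges to
$$\sum_{j\ge0}\big(\bar F(jh)-\bar F(jh+x)\big)+\sum_{j=1}^{k-1}\big(1-\bar F(x-jh)\big).$$
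This function is strictly increasing and equals $k$ at $x=kh$, which completes the induction.

It follows that, for each $k\ge1$,
$$1-S_k/B\to\mathbb P\big((q-1)h<\tau\le qh\big)=1-\vartheta$$
in probability, and hence in mean.

Apply Lemma 1 to class $0$, with $b=\chi^{(0)}$. This vector has at least $N_0$ ones and $N_1$ zeros, and $\bar F(h)\ge1-\vartheta$. Hence
$$\operatorname{dis}(b)\ge\tfrac12\min\{N_0,N_1\}\ge(1-\vartheta-o(1))B/2.$$
The expected decrease in $n$ rounds is at most $(n\vartheta+o(1))B$. So $T>n$ for all large $B$ whenever $n\vartheta<(1-\vartheta)/4$. ∎

## C Proof of Theorem 3

*Upper bound.* Update (1) is a convex combination. All server models therefore stay in $\mathcal X$, and $\mathcal E_k\le D_{\mathcal X}$. Each gradient step moves a model by at most $\alpha D_{\mathcal X}$, and averaging does not increase the seminorm $\operatorname{dis}^{1/2}$.

Apply the definition of $T$ to each coordinate, conditionally on the past. Minkowski's inequality gives
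$$\mathcal E_{k+T}\le\mathcal E_k/\sqrt2+\alpha D_{\mathcal X}T.$$
Also, $\mathcal E_k\le\alpha D_{\mathcal X}T$ for $k<T$. Hence $\mathcal E_k\le4\alpha D_{\mathcal X}T$ for all $k$.

*Lower bound.* Take $\mathcal X=[0,1]$ and initialize all models at $0$. Give server $i$ one device, with penalty $1$ and cost $(1-2b_i)x$, where $b_i\in\{0,1\}$. One projected gradient step, with stepsize $1$ and no momentum, puts this device's model at $b_i$. With $\eta_z=\alpha$, update (1) becomes
$$z_i\leftarrow(1-\alpha)w_k+\alpha b_i.$$

Let $c_1\le1$ be a small constant. If $c_1\min\{T,1/\alpha\}<q$, take $b=\mathbf 1$. Then $\mathcal E_1\ge c\alpha\ge c\min\{1,\alpha T\}$.

Otherwise, let $n$ be the largest multiple of $q$ not exceeding $c_1\min\{T,1/\alpha\}$. By (14), there are a round $k$ and a history up to it for which the conditional mean of $\Lambda=\Lambda(k,n)$ is at most $CnR\le Cc_1B$. Use the ages at that round as the start, shift all round indices by $-k$, and take $b=\mathbf 1_{\mathcal V_0}$. For small $c_1$, we have $\Lambda\le B/(100q)$ with probability at least $1/2$.

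Put $\theta_j=1-(1-\alpha)^{j/q}$ if $j$ is a nonnegative multiple of $q$, and $\theta_j=0$ otherwise. Let $\tilde z^{(j)}$ give each server the value $\theta$ of its latest round. Then $\tilde z^{(0)}=z^{(0)}=0$.

One obtains $\tilde z^{(j)}$ from $\tilde z^{(j-1)}$ in two steps. First, set all entries in $\mathcal V_j$ to $\theta_{j-q}$. This changes at most $S_j$ entries, each by at most $\alpha n$. Then perform the update with $\chi^{(j)}$ in place of $b$.

The update is nonexpansive in $\ell_1$, and $\|b-\chi^{(j)}\|_1\le\Lambda$. Therefore
$$\|z^{(n)}-\tilde z^{(n)}\|_1\le\sum_{j=1}^n(\alpha nS_j+\alpha\Lambda)\le2\alpha n\Lambda .$$

Suppose that $\Lambda\le B/(100q)$. The vector $\tilde z^{(n)}$ has $B$ entries equal to $\theta_n\ge\alpha n/(2q)$, and at least $N-B-\Lambda\ge B/4$ zero entries. Its $\ell_1$ distance from every constant vector is thus at least $\alpha nB/(8q)$. The corresponding distance for $z^{(n)}$ is at least $\alpha nB/(10q)$. By Cauchy–Schwarz,
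$$\mathcal E_n\ge c\,\alpha n\ge c\min\{1,\alpha T\}.$$
∎
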